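# Variable roles in model-based clustering: error exponents and exponentially many variables without the mixture assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SRUW model of Maugis, Celeux and Martin-Magniette labels each variable as relevant, redundant or independent. Their consistency theorem concerns a fixed number of variables and a Gaussian mixture of known order and form, and it gives no rate. We consider a fixed block of variables whose non-Gaussian density need not be a mixture but has finite entropy and moments of all orders. The block is hidden among independent Gaussian variables, with $Q$ variables in total. The likelihood is maximized over twelve mixture forms, with a slowly decreasing variance floor, slowly increasing bounds on the model size, and non-spherical variances for the irrelevant variables. When the density is not a finite mixture, or when the smallest order tried diverges, we obtain three results. The BIC, with a charge $2\gamma\ln Q$ per relevant or redundant variable and $\gamma>1$, recovers all the roles whenever $\ln Q=o(n)$. Neither this range nor the constant $1$ can be improved. For polynomial $Q$ below a sharp threshold, we find the exact exponent of the error probability, including for the original criterion $\gamma=0$. Finite mixtures are also treated, under a parsimony condition.

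**Key-words:** Variable selection, Model-based clustering, Gaussian mixtures, BIC, High dimension, Error exponent.

## 1 Introduction

A clustering often depends on only a few of the recorded variables, and Gaussian mixtures turn the search for these variables into a model choice. Law et al. (2004) take the other variables to be independent of the relevant ones. Raftery and Dean (2006) regress them on all the relevant variables, and Maugis et al. (2009a) on a subset. The SRUW model of Maugis et al. (2009b) allows redundant and independent variables together.

Theorem 2 of Maugis et al. (2009b) states that the BIC finds the true variable partition with probability tending to one. The number $Q$ of variables is fixed, the data follow one of the models, and the order and variance forms are known. The parameters are also confined to compact sets that keep every wrong partition away from the true density.

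Ho et al. (2025) extend this theorem to missing data and analyse a two-stage procedure, again for Gaussian mixture data. For the order alone, the BIC is studied by Keribin (2000) and Gassiat and van Handel (2013), and slightly heavier penalties by Nguyen and Nguyen (2025). Maugis and Michel (2011) allow an arbitrary density, but they bound the Hellinger risk and do not address recovery of the roles.

The waveform benchmark used by Maugis et al. (2009b) shows what is missing. It is not a finite Gaussian mixture, so their theorem does not apply to it. In their experiment one pure noise variable is declared redundant. One would like to know how often this happens, and how many noise variables the criterion can tolerate.

We answer both questions for a fixed block of informative variables surrounded by Gaussian noise, and for the model collection described in Sections 2 and 3. The criterion is the BIC, optionally extended as in Chen and Chen (2008).

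The main obstacle is that the number $K$ of components must diverge. An extra clustering variable may cost only about $K$ parameters, yet its fitted conditional density depends on all the parameters of the mixture. A likelihood ratio bound of order $\ln n$ per parameter is therefore too weak. We prove a bound of order $o(\ln n)$ per parameter, uniform in slowly growing order and dimension, with the sharp constant in its exponential tail.

Sections 2 and 3 describe the models and the criterion. Section 4 states the results, Section 5 applies them to the waveform distribution, and Section 6 discusses their scope. The main proofs are in the appendices.

## 2 The variable selection model

We observe independent copies $y_1,\dots,y_n$ of a row vector $y\in\mathbb R^Q$. A variable partition $\mathbf V=(S,R,U,W)$ splits $\{1,\dots,Q\}$ into $S\neq\emptyset$, $U$ and $W$. It also specifies a set $R\subseteq S$, which is empty exactly when $U$ is. The model $(K,m,r,\mathbf V)$ consists of the densities
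$$f_{\rm clust}(y^S)\,f_{\rm reg}(y^U\mid y^R)\,f_{\rm indep}(y^W).$$

- $f_{\rm clust}=\sum_{k\le K}p_k\Phi(\cdot\mid\mu_k,\Sigma_k)$ is a Gaussian mixture of form $m$. Its variances are spherical, diagonal or general, and either common or free. Its proportions are either equal or free, and free proportions may vanish. Any nonempty subset of these twelve forms may be used.
- $f_{\rm reg}$ is a Gaussian linear regression with intercept, whose residual variance is diagonal ($r=[LB]$) or general ($r=[LC]$).
- $f_{\rm indep}$ is Gaussian with a diagonal variance.

We omit the spherical forms of the last two factors, because they make the parameter counts depend on accidental equalities between variances.

The number of parameters is $\Xi=\lambda(K,m,S)+\nu+2|W|$, where $\lambda(K,m,S)\le3K|S|^2$ counts those of the mixture. For $r=[LB]$ we have $\nu=|U|(|R|+2)$, and $r=[LC]$ adds $|U|(|U|-1)/2$.

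Every form is stable under marginalization and contains the mixtures with equal proportions and a common spherical variance. Adding a variable to $S$ raises $\lambda$ by at least $K$, and by at least $K+1$ if $m$ is not spherical.

## 3 Model selection criterion

A mixture is *admissible* if all eigenvalues of all $\Sigma_k$ are at least $s_n>0$. Let $\ell_n(K,m,S)$ be the supremum of $\sum_i\ln f_{\rm clust}(y_i^S)$ over admissible mixtures. Let $\ell_n^{\rm reg}$ and $\ell_n^{\rm indep}$ be the ordinary maximized loglikelihoods of the other two factors. For a fixed $\gamma\ge0$, put
$$\mathrm{crit}_\gamma=2\{\ell_n(K,m,S)+\ell_n^{\rm reg}+\ell_n^{\rm indep}\}-\Xi\ln n-2\gamma|S\cup U|\ln Q .$$
The case $\gamma=0$ is the criterion of Maugis et al. (2009b).

We maximize over all models with $|S\cup U|\le B_n$ and with $K$ in a given nonempty set $\mathcal K_n\subseteq\{1,\dots,B_n\}$. The partition of a maximizer is denoted $\hat{\mathbf V}=(\hat S,\hat R,\hat U,\hat W)$.

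## 4 Theoretical properties

### 4.1 Identifiability

The roles must first be defined without reference to a mixture. Let $h$ be a density with finite second moments. Call a set $A$ of variables *sufficient* if, given $y^A$, the other variables follow a Gaussian linear regression with constant residual variance.

The next result is a coordinate version of the uniqueness of the non-Gaussian subspace (Blanchard et al., 2006; Theis et al., 2011).

**Theorem 1.** *There is a set $S_0$ such that $A$ is sufficient if and only if $A\supseteq S_0$. It is empty if and only if $h$ is Gaussian.*

*Proof.* Let $\phi$ be the Gaussian density with the same mean and variance as $h$. The parameters of a linear regression are determined by the first two moments. Hence $A$ is sufficient if and only if $h=h_A\,\phi(\cdot\mid y^A)$, that is, if and only if $h/\phi$ is almost everywhere a function of $y^A$.

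Under the standard product Gaussian measure, conditioning on $y^A$ and then on $y^{A'}$ amounts to conditioning on $y^{A\cap A'}$. Applied to $\arctan(h/\phi)$, this shows that sufficient sets are stable under intersection. Take for $S_0$ their intersection. ∎

### 4.2 Consistency and error probability

Let $Q=Q_n$. We make the following assumptions.

**(A1)** A block $T_0$ of $q<Q$ variables has a fixed non-Gaussian density $h$, with moments of all orders and $\int h|\ln h|<\infty$. Let $S_0\subseteq T_0$ be given by Theorem 1. Each variable of $U_0=T_0\setminus S_0$ has a nonzero coefficient in its regression on $y^{S_0}$.

**(A2)** The remaining variables, which form $W_0$ and are called noise variables, are Gaussian, mutually independent and independent of $y^{T_0}$. Their means, variances and inverse variances are uniformly bounded.

**(A3)** $s_n\to0$, $s_n=n^{-o(1)}$, $B_n=n^{o(1)}$, $B_n\ln Q=o(n)$, and $B_n>q$ for large $n$.

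Whenever $\ln Q=o(n)$, (A3) holds with $s_n=1/\ln n$ and $B_n=\lfloor\min\{\ln n,(n/\ln Q)^{1/2}\}\rfloor$.

Let $R_0$ be the set of variables with a nonzero coefficient in the regression of $y^{U_0}$ on $y^{S_0}$, and let $\Omega_0$ be the residual variance. The true partition is $\mathbf V_0=(S_0,R_0,U_0,W_0)$. Put
$$(r_0,c_0)=\begin{cases}([LB],\ \max(|R_0|,1))&\text{if $U_0=\emptyset$ or $\Omega_0$ is diagonal,}\\ ([LC],\ |R_0|+|U_0|)&\text{otherwise.}\end{cases}$$
Thus $c_0$ is the number of extra parameters needed to declare one noise variable redundant. Define
$$\rho_n=Q^{1-\gamma}n^{-c_0/2},\qquad \rho_n'=n^{-|U_0|/2}\,\mathbf 1\{\emptyset\ne R_0\ne S_0\}.$$
The growth of $Q$ is governed by the following condition.

**(C)** For some $\delta>0$ and all large $n$, $\;Q^{1-\gamma}n^{-1/2}\le(nQ)^{-\delta}$.

It holds for every $Q$ when $\gamma>1$. When $\gamma=0$ it means that $Q\le n^{1/2-\delta'}$ for some $\delta'>0$.

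A sequence is called *negligible* if it is $O(n^{-a})$ for every $a>0$.

**Theorem 2.** *Assume (A1)–(A3) and (C), and let $\eta>0$.*

*(a) Suppose that $\max\mathcal K_n\to\infty$, and that either $h_{S_0}$ is not a finite Gaussian mixture or $\min\mathcal K_n\to\infty$. Then $P(\hat S\ne S_0)$ is negligible, and*
$$P(\hat{\mathbf V}\neq\mathbf V_0)\le(nQ)^\eta\rho_n+n^\eta\rho_n'+\text{a negligible term}.$$

*(b) Suppose that $h_{S_0}$ is a mixture of an allowed form with exactly $K_0\in\mathcal K_n$ distinct components, where $K_0\ge3$, or $K_0=2$ and no spherical form is allowed. Suppose also that every model $(K,m,r,\mathbf V)$ on $T_0$ that contains $h$ with a wrong partition has more parameters than the model $(K,m,r_0)$ with the true partition. Then, for large $n$,*
$$P(\hat{\mathbf V}\neq\mathbf V_0)\le(nQ)^\eta Q^{1-\gamma}n^{-1/2}+n^{\eta-1/2}.$$

*In both cases $P(\hat{\mathbf V}=\mathbf V_0)\to1$.*

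The parsimony condition in (b) holds when $U_0=\emptyset$. It also holds when only spherical and diagonal mixture forms are allowed. Indeed, a variable of $U_0$ is correlated with $y^{S_0}$ within each component, so identifiability of Gaussian mixtures (Yakowitz and Spragins, 1968) forces $S=S_0$, and only $R$ can be too large.

The bound in (a) is sharp.

**Theorem 3.** *(a) Under (A1)–(A3) there is $c>0$ such that, for large $n$, $P(\hat{\mathbf V}\ne\mathbf V_0)$ is at least*
$$\max\Big[(1-o(1))\Big\{1-\exp\Big(-\frac{c\rho_n}{\sqrt{\ln(nQ)}}\Big)\Big\},\ \frac{c\rho_n'}{\sqrt{\ln n}}\Big].$$

*(b) For each $c>0$ there is a density $h$ on $\mathbb R$, which satisfies (A1) and is not a finite mixture, with the following property. If $\ln Q\ge cn$ and the relevant variable is placed uniformly at random among standard Gaussian variables, then every selection rule fails with probability at least $1/2-o(1)$.*

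**Corollary 4.** *Assume (A1)–(A3) and the hypotheses on $h$ and $\mathcal K_n$ of Theorem 2(a). If $Q=n^{\alpha+o(1)}$ with $(1-\gamma)\alpha<1/2$, then*
$$P(\hat{\mathbf V}\ne\mathbf V_0)=(\rho_n+\rho_n')\,n^{o(1)}.$$

This follows by combining Theorems 2(a) and 3(a).

Theorem 3(a) also locates the limits of consistency. If $(1-\gamma)\alpha>1/2$ and $c_0=1$, the error probability tends to one. If $\gamma<1$ and $\ln Q/\ln n\to\infty$, it tends to one for every $h$. Thus $\gamma=1$ is the critical charge.

### 4.3 A likelihood ratio inequality

Write $h(\cdot\mid\cdot)$ for true conditional densities. Let $L=n^{o(1)}$ satisfy $L\ge\max(\ln n,B_n,1/s_n)$. Let $|S|\le B_n$, and let $A\subsetneq S$ be either $S\cap T_0$ or $S_0$. With $x=y^A$ and $z=y^{S\setminus A}$, define
$$Z(K,m,S,A)=\mathbf 1\{\max_i|x_i|_\infty\le\sqrt L\}\ \sup_f\prod_{i=1}^n\frac{f(z_i\mid x_i)}{h(z_i\mid x_i)}.$$
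The supremum is over the admissible $(K,m)$ mixtures on $S$ whose means have their $A$-coordinates in $[-L,L]$. When $A=S$ we set $Z=1$.

**Proposition 5.** *Assume (A1)–(A3) and let $0<\eta<1$. For large $n$, simultaneously for all $K\le B_n$, $m$, $S$ and $A$,*
$$E\big[Z(K,m,S,A)^{1-\eta}\big]\le n^{\eta\lambda(K,m,S)}.$$

## 5 The waveform distribution

Here $y=\xi+\varepsilon$, where $\varepsilon$ is standard Gaussian and independent of the bounded random vector $\xi$ (Breiman et al., 1984). The coordinate $\xi_j$ is nonconstant exactly for $2\le j\le20$, and it is then not discrete.

Suppose $j\notin S_0$. Then $\partial_j\ln(h/\phi)=0$, so $E[\xi_j\mid y]=y^j+\partial_j\ln h(y)$ is affine. Being bounded, it is constant. Gaussian convolution is injective, so $\xi_j$ is constant. Hence $S_0=\{2,\dots,20\}$ and $U_0=\emptyset$.

Next let $j\in S_0$. If $y^j$ were a finite Gaussian mixture, we would have $Ee^{t\xi_j}=\sum_kp_ke^{\mu_kt+(\sigma_k^2-1)t^2/2}$ for all complex $t$. Growth on the real axis forces $\sigma_k\le1$, and boundedness on the imaginary axis forces $\sigma_k\ge1$. Then $\xi_j$ would be discrete, which is false.

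Corollary 4 therefore applies with $c_0=1$, provided (A3) holds and $\max\mathcal K_n\to\infty$. With $\gamma=0$ and $Q=n^{\alpha+o(1)}$, the error probability is $Qn^{-1/2+o(1)}$ if $\alpha<1/2$, and it tends to one if $\alpha>1/2$. In the first range, the dominant error is to declare a noise variable redundant.

## 6 Discussion

Recovery of the variable roles does not require Gaussian clusters. In the setting of Theorem 2(a), the relevant set is found with an error smaller than every power of $n$, and the errors of polynomial order all come from the regression.

The results concern the exact maximizer of the criterion, a fixed informative block and models of size $n^{o(1)}$. We have not treated the equal-volume and equal-shape mixture forms or the boundary case of (C). We do not claim that the bound in Theorem 2(b) is sharp.

## A Proof of the consistency theorem

Constants $C$ may depend on $h$, $\gamma$ and the bounds in (A2). An event is negligible if its probability is. We use Proposition 5 and Lemmas 6 and 7 below.

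*Proof of Theorem 2.* All moments of $h$ are finite. A diagonal argument therefore gives $L=n^{o(1)}$, as in Section 4.3, for which the event $\mathcal X_n=\{\max_i|y_i^{T_0}|_\infty\le\sqrt L\}$ has a negligible complement.

An EM update of the means alone preserves form and admissibility, and it does not decrease the likelihood. So in $\ell_n$ the means may be taken in the convex hull of the data. Factorizing $f=f_A\,f(\cdot\mid x)$, and with $\ell_n(K,m,\emptyset)=0$, we obtain on $\mathcal X_n$
$$\ell_n(K,m,S)\le\ell_n(K,m,A)+\sum_i\ln h(z_i\mid x_i)+\ln Z(K,m,S,A).\tag{1}$$

For a model $M$, let $b$ be the number of noise variables in $S\cup U$. At most $CB_n(3Q)^b$ models have a given $b$.

The *trace* $M'$ of $M$ keeps $(K,m,r)$ and replaces $S,R,U,W$ by their intersections $S',R',U',W'$ with $T_0$. Here $S'$ and $R'$ may be empty, and we set $R'=\emptyset$ if $U'=\emptyset$.

**Step 1: noise variables contribute $o(n)$.** For $B\subseteq W_0$, let $G(B)$ be the maximized loglikelihood of the $[LC]$ regression of $y^B$ on $y^{T_0}$, minus the true loglikelihood. Put $t_n=4B_n\ln(3Q)+\sqrt n=o(n)$.

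Apply Proposition 5 and Lemma 6 with $\eta=1/2$, then Markov's inequality and a union bound. Outside a negligible event, all the $\ln Z(K,m,S,S')$ and all the $G(B)$ with $|B|\le B_n$ are at most $t_n$.

Write $\ell_n^{\rm reg}$ as a sum of univariate maximized loglikelihoods, with the responses in $U'$ first. When $r=[LC]$, earlier responses are added to the regressors. The noise responses together exceed their true loglikelihood by at most $t_n$.

Now take a response $j\in U'$, and let $A$ and $B$ be its regressors in $T_0$ and $W_0$. Factorize the determinant of the sample variance of $(y^A,y^j,y^B)$ in two ways. This shows that the gain from adding $y^B$ to the regression of $y^j$ on $y^A$ equals the gain from adding $y^j$ to the $[LC]$ regression of $y^B$ on $y^A$. The latter is at most $G(B)$.

Subtract from every model's loglikelihood the sum of the fitted univariate Gaussian loglikelihoods of all the noise variables. Each of these is at least the true one. By (1), the normalized loglikelihood of $M$ is at most the loglikelihood of $M'$ plus $(q+2)t_n$. By (A3), any two penalties differ by $o(n)$.

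**Step 2: the maximizer is adequate.** Fix an integer $K^\sharp$. Call $M$ *adequate* if the following three conditions hold:

- $S\supseteq S_0$ and $S\cup U\supseteq T_0$;
- the true law of $y^U$ given $y^S$ belongs to the regression family of $M$;
- either $K\ge K^\sharp$, or $h_{S'}$ is a $(K,m)$ mixture.

The Gaussian factors of $M'$ are fitted by continuous functions of the first two sample moments of $y^{T_0}$. Let $\psi$ be the conditional density obtained from the population moments. By Rosenthal's inequality, fixed deviations of the sample moments are negligible. With Lemma 7(i), it follows that for each $\epsilon>0$, outside a negligible event, the loglikelihood of every trace is at most
$$n\Big\{\int h\ln h-\mathrm{KL}(h,h_{S'}\psi)-\tfrac12d(K,m,S')^2+\epsilon\Big\}.\tag{2}$$
Here $d(K,m,S')$ is the $L^1$ distance from $h_{S'}$ to the $(K,m)$ mixtures, and it is zero if $S'=\emptyset$.

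On the other hand, outside a negligible event, some model $(K,m,r_0,\mathbf V_0)$ has normalized loglikelihood at least $n(\int h\ln h-\epsilon)$. This follows from Lemma 7(ii) in case (a), and from the true density in case (b).

The divergence in (2) takes finitely many values, and so does $d(K,m,S')$ for $K<K^\sharp$. Choose $\epsilon$ small compared with the positive values. By Step 1, a maximizer then has $h=h_{S'}\psi$, and has $d=0$ if $K<K^\sharp$.

The identity $h=h_{S'}\psi$ makes $S'$ sufficient, so $S'\supseteq S_0$. It forces $W'=\emptyset$ by (A1), and it makes the regression exact. By Lemma 7(iii), every maximizer is therefore adequate outside a negligible event.

**Step 3: one adequate competitor.** Compare an adequate $M$ with $M^\circ=(K,m,r_0,\mathbf V_0)$. Let $\nu_0$ be the regression count of $M^\circ$. The excess number of parameters is
$$e(M)=\lambda(K,m,S)-\lambda(K,m,S_0)+\nu-\nu_0-2b.$$

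Let $Z_{\rm reg}$ be the ratio of the maximized regression likelihood of $M$ to the true conditional likelihood. Put $Z_M=Z(K,m,S,S_0)\,Z_{\rm reg}$. The variables of $W$ contribute equally to both models. For the other variables outside $S_0$, the model $M^\circ$ can use the true conditional density. So (1) gives, on $\mathcal X_n$,
$$\mathrm{crit}_\gamma(M)-\mathrm{crit}_\gamma(M^\circ)\le2\ln Z_M-e(M)\ln n-2\gamma b\ln Q.$$

Suppose that $e(M)\ge\max(b,1)$. If $S\ne S_0$, then $\lambda(K,m,S)\le(1+3q^2)\{\lambda(K,m,S)-\lambda(K,m,S_0)\}$. Hence
$$\lambda(K,m,S)\mathbf 1\{S\ne S_0\}+\nu\le Ce(M).$$
Apply Lemma 6 conditionally on $y^S$, and then Proposition 5. For any small $\eta'>0$ this gives $EZ_M^{1-\eta'}\le n^{C\eta'e(M)}$. By Markov's inequality,
$$P\big(\mathcal X_n,\ \mathrm{crit}_\gamma(M)\ge\mathrm{crit}_\gamma(M^\circ)\big)\le n^{-(1/2-C\eta')e(M)}\,Q^{-(1-\eta')\gamma b}.$$

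Fix $c\ge1$, $e_0\ge0$ and $\eta>0$, and choose $\eta'$ small enough. Consider the adequate models with a given $b$ that satisfy $e(M)\ge cb+e_0\ge1$. For large $n$, uniformly in $b$, the probability that $\mathcal X_n$ holds and one of them is selected is at most
$$n^{\eta-e_0/2}\big\{(nQ)^\eta\,Q^{1-\gamma}n^{-c/2}\big\}^b.\tag{3}$$
If $\eta<\delta$, the quantity in braces tends to zero by (C). Any sum of (3) over $b$ is then at most twice its first term.

**Step 4: counting parameters.** Let $M$ be adequate with $\mathbf V\neq\mathbf V_0$.

1. If $S=S_0$ and $b=0$, then $R\supsetneq R_0$. This requires $\emptyset\ne R_0\ne S_0$, and $e(M)\ge|U_0|$.
2. If $S=S_0$ and $b\ge1$, then $R\supseteq R_0$ and $R\ne\emptyset$. We have $e(M)\ge b|R|$ for $r=[LB]$, which is possible only when $r_0=[LB]$. We have $e(M)\ge b(|R|+|U_0|)$ for $r=[LC]$. In both cases $e(M)\ge c_0b$.
3. If $S\neq S_0$ and $K\ge3$, each noise variable in $S\cup U$ brings at least three parameters, and one variable of $S\setminus S_0$ brings at least $K$. Hence $e(M)\ge b+K-3-\nu_0$.

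In case (a), every adequate model has $K\ge K^\sharp$ for large $n$, because a marginal of a finite Gaussian mixture is again one. By item 3 and (3), $P(\hat S\ne S_0)$ is at most $2n^{\eta-(K^\sharp-3-\nu_0)/2}$ plus a negligible term. Since $K^\sharp$ is arbitrarily large, this probability is negligible. Items 1 and 2 contribute at most $n^\eta\rho_n'$ and $2(nQ)^\eta\rho_n$. As $\eta$ is arbitrary, (a) follows.

In case (b), take $K^\sharp=\nu_0+4$. If $K\ge K^\sharp$, items 1–3 give $e(M)\ge\max(b,1)$. Otherwise the trace contains $h$, so $K\ge K_0$. Each noise variable in $S\cup U$ again brings at least three parameters, whence $e(M)\ge b+e(M')$. Here $e(M')\ge0$, and the parsimony condition gives $e(M')\ge1$ if $b=0$. Now apply (3) with $e_0=1$ for $b=0$, and with $(c,e_0)=(1,0)$ for $b\ge1$. ∎

**Lemma 6.** *Consider a correctly specified Gaussian regression of form $[LB]$ or $[LC]$, with a design of full rank and $\nu\le n^{1/3}$ parameters. Let $Z$ be the ratio of its maximized likelihood to the true one. For $0<\eta<1$ and large $n$, $EZ^{1-\eta}\le n^{\eta\nu}$, uniformly in the design.*

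*Proof.* For one response and $p$ regressors, including the intercept, $Z=(n/X')^{n/2}e^{(X+X'-n)/2}$, where $X\sim\chi^2_p$ and $X'\sim\chi^2_{n-p}$ are independent. Integration and Stirling's formula give, uniformly in $p\le n^{1/3}$,
$$EZ^{1-\eta}=\Big(\frac n{2e}\Big)^{(1-\eta)n/2}\eta^{-\eta n/2}\,\frac{\Gamma((\eta n-p)/2)}{\Gamma((n-p)/2)}=(1+o(1))\,\eta^{-(p+1)/2}.$$
For several responses, factorize into univariate regressions and condition successively. This gives the bound $(2\eta^{-1/2})^\nu$. ∎

**Lemma 7.** *Let $\emptyset\ne A\subseteq T_0$ and $\epsilon>0$.*

*(i) Outside a negligible event, for all $K$ and $m$,*
$$\ell_n(K,m,A)/n\le\int h_A\ln h_A-\tfrac12d(K,m,A)^2+\epsilon.$$

*(ii) There is $K_\epsilon$ such that, outside a negligible event, $\ell_n(K,m,A)/n\ge\int h_A\ln h_A-\epsilon$ for all $K\ge K_\epsilon$ and all $m$.*

*(iii) If $d(K,m,A)=0$, then $h_A$ is a $(K,m)$ mixture.*

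*Proof.* The entropy of $h_A$ is finite, because $0\le\mathrm{KL}(h_A,\phi_A)\le\mathrm{KL}(h,\phi)<\infty$.

(i) Let $h^L$ be $h_A$ conditioned on $[-L,L]^{|A|}$. Cut this box into $\lceil L^5\rceil^{|A|}$ equal cubes. By Hoeffding's inequality, outside a negligible event, the data lie in the box and every cube has frequency within $n^{-1/4}$ of its $h^L$-probability.

For an admissible $f$ with means in the box, the oscillation of $\ln f$ is at most $2qL^3$ on the box and at most $4q/L^2$ on each cube. So $n^{-1}\sum_i\ln f(y_i^A)=\int h^L\ln f+o(1)$, uniformly in $f$. Pinsker's inequality bounds this integral by $\int h^L\ln h^L-\frac12\|h^L-f\|_1^2$. Finally, $h^L\to h_A$ in $L^1$ and the entropies converge.

(ii) Let $g=(1-t)h_A+t\Phi(\cdot\mid0,I)$ and $g_\sigma=g*\Phi(\cdot\mid0,\sigma^2I)$. For $\sigma\le1$ we have $\ln g_\sigma\ge-C_t(1+|x|^2)$. Moreover $g_\sigma\to g$ almost everywhere along a sequence $\sigma\to0$. By Fatou's lemma, suitable $t$ and $\sigma$ give $\int h_A\ln g_\sigma>\int h_A\ln h_A-\epsilon/3$.

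Take points $\mu_k$ whose empirical measures converge weakly to $g$ with bounded second moments. The mixtures $f_K=K^{-1}\sum_{k\le K}\Phi(\cdot\mid\mu_k,\sigma^2I)$ converge pointwise to $g_\sigma$. By Jensen's inequality their logarithms have a common quadratic lower bound. Fatou's lemma then gives some $f_{K_1}$ that satisfies the same strict inequality as $g_\sigma$.

The variable $\ln f_{K_1}(y^A)$ has all moments, so a deviation of its sample mean by $\epsilon/3$ is negligible. Repeating components yields, for every $K>K_1$, an equal-weight mixture of order $K$ that is at least $(1-K_1/K)f_{K_1}$. It belongs to every form, and it is admissible for large $n$.

(iii) Take $(K,m)$ mixtures converging to $h_A$ in $L^1$. Along a subsequence the proportions converge, and each component behaves in one of three ways:

- it converges to a Gaussian density;
- its smallest eigenvalue tends to zero, so that it concentrates on a slab of vanishing width;
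- its smallest eigenvalue stays away from zero, while its mean or its largest eigenvalue diverges.

In the last two cases it tends to zero in measure on bounded sets. So $h_A$ is the weighted sum of the limits of the first kind, and the other limiting proportions vanish because $\int h_A=1$. Replacing those components by zero-weight copies of a convergent one gives a $(K,m)$ mixture. ∎

## B Proof of the likelihood ratio inequality

*Proof of Proposition 5.* We may condition on $|x_i|_\infty\le\sqrt L$ for all $i$. Write $y=(x,z)$, $d=|S|\le L$ and $\mathcal B=[-L,L]^d$. All bounds below hold for large $n$, uniformly in $K,m,S,A$.

**Observations outside the box.** The conditional variances of the components have eigenvalues at least $1/L$, so $f(z\mid x)\le L^{d/2}$. The Gaussian density $h(\cdot\mid x)$ has variance eigenvalues in $[1/C,C]$, and the coordinates of its mean are bounded by $C\sqrt L\le L/2$. Hence, for some $c>0$,
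$$L^{d/2}\int_{|z|_\infty>L}h(z\mid x)^\eta\,dz\le(C_\eta L)^de^{-c\eta L^2}\le1/n.$$
In the same way $\pi(x)=P(y\in\mathcal B\mid x)\ge1-1/n$.

Condition on which observations fall outside $\mathcal B$. By independence, after summing over these subsets, they contribute a factor at most $(1+1/n)^n$. It remains to bound the moment for any number $n'\le n$ of independent observations from the law $P$ of $y$ given $y\in\mathcal B$. Under $P$, the conditional density of $z$ is $g_*=h(\cdot\mid x)/\pi(x)$.

**A bounded parametrization.** Let $\omega$ be the largest value taken by any weighted component of the marginal $f_A$; if $A=\emptyset$, let $\omega=\max_kp_k$. Then $f_A\ge\omega e^{-2L^4}$ on the box. Write $p_k\Phi(y\mid\mu_k,\Sigma_k)=\omega e^{-q_k(y)}$. The convex quadratic $q_k$ has Hessian at most $LI$ and is bounded below by $-\frac d2\ln L$.

If $q_k(y_*)<L^5$ for some $y_*\in\mathcal B$, then $|\nabla q_k(y_*)|^2\le2L\{q_k(y_*)-\inf q_k\}\le4L^6$. All the coefficients of $q_k$ are then at most $L^6$ in absolute value.

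Otherwise, including when $p_k=0$, replace $q_k$ by $\frac12y\Sigma_k^{-1}y'+L^5/2$, which lies in $[L^5/2,L^5]$ on $\mathcal B$. These replacements increase the mixture on $\mathcal B$. They add at most $\omega K(2L)^de^{-L^5/2}\le f_A(x)/n$ to its integral in $z$ over the box.

Thus $f(z\mid x)\le(1+1/n)g_\theta(z\mid x)$ on $\mathcal B$, where
$$g_\theta(z\mid x)=\frac{\sum_ke^{-q_k(x,z)}}{\int_{|z'|_\infty\le L}\sum_ke^{-q_k(x,z')}\,dz'} .$$
Here $\theta\in[-L^6,L^6]^D$ lists the free coefficients of the $q_k$. Each form only sets some quadratic coefficients equal to one another or to zero, so $D\le\lambda+K\le2\lambda$. The function $\varphi_\theta=(g_\theta/g_*)^{1/2}$ has norm one in $L^2(P)$.

**Local polynomial approximation.** A complex perturbation $\zeta$ with $|\zeta|_\infty\le L^{-5}$ changes each $q_k$ by at most $4/L$ on $\mathcal B$. It therefore multiplies the numerator and the denominator of $g_\theta$ by factors within $1/4$ of one. So $\zeta\mapsto\varphi_{\theta+\zeta}/\varphi_\theta$ is holomorphic there, with modulus in $[1/2,2]$.

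Fix an integer $J\ge8/\eta$. Cover the parameter cube by $\lceil L^{11}n^{3/J}\rceil^D$ cubes of half-side $L^{-5}n^{-3/J}$. On each cube, let $a_\theta$ be the Taylor polynomial of degree $J$ of $\theta\mapsto\varphi_\theta$ at the centre. Cauchy's estimates along complex lines give
$$|a_\theta-\varphi_\theta|\le4n^{-3}\varphi_\theta .$$
The Taylor coefficients and the constant function span a subspace of $L^2(P)$ of dimension at most $N=(D+1)^J+1=n^{o(1)}$.

On $\mathcal B$ we now have $f(z\mid x)/h(z\mid x)\le(1+C/n)a_\theta^2$. Apply Lemma 8 below with $\eta/2$ on each cube, and use Jensen's inequality with $(1-\eta/2)^2\ge1-\eta$. Summing over the cubes bounds the required moment by
$$C\big\{2L^{11}n^{3/J}\,C_\eta JN^4\ln n\big\}^D\le n^{4D/J}\le n^{\eta\lambda}.\qquad∎$$

The next lemma uses Warren's (1968) theorem, in the form given by Goldberg and Jerrum (1995): $k\ge D$ real polynomials of degree at most $J$ in $D$ variables take at most $(8eJk/D)^D$ sign vectors in $\{-,0,+\}^k$. By padding the list, the bound $(8eJk)^D$ holds for every $k\ge1$.

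Related covering bounds for polynomial images are due to Zhang and Kileel (2023). Mixing a density with the true one, as we do below, is a standard device (van de Geer, 2000).

**Lemma 8.** *Let $0<\eta\le1/2$ and $n\ge3$. Let $Y_1,\dots,Y_{n'}$ be independent with law $P$, where $n'\le n$. Let $\theta\mapsto a_\theta$ be a polynomial map of degree at most $J$ from $\mathbb R^D$ to a subspace of $L^2(P)$ that contains the constants and has dimension at most $N$. Suppose that $a_\theta\ge0$ and $|Ea_\theta^2-1|\le1/n$ for all $\theta\in\Theta$. Then*
$$E\sup_{\theta\in\Theta}\prod_ia_\theta(Y_i)^{2(1-\eta)^2}\le(C_\eta JN^4\ln n)^D .$$

*Proof.* Take an orthonormal basis $(e_j)$ with $e_1=1$, and put $F=(\sum_je_j^2)^{1/2}$. Then $F\ge1$, $EF^2\le N$, and $|w|\le\|w\|F$ for every $w$ in the subspace. Let $\epsilon=\eta/(1000N)$.

**A net with relative precision.** The coordinates of $a_\theta-1$ are polynomials in $\theta$, with values in $[-3,3]$ on $\Theta$. Classify $\theta$ by the position of these coordinates relative to the thresholds
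$$\pm\frac{\epsilon(1+\epsilon)^k}{2\sqrt{nN}},\qquad k=0,1,\dots,$$
stopping at the first pair outside $[-3,3]$. There are at most $C_\eta N^3\ln n$ comparisons, hence at most $(C_\eta JN^3\ln n)^D$ classes.

Choose a representative $\bar a$ in a class. Put $v=\bar a-1$ and $\Delta=\|v\|+n^{-1/2}$. For any $a$ in this class, $w=a-\bar a$ satisfies $\|w\|\le\epsilon\Delta$.

**Reduction to finitely many functions.** Write $w=Ew+w^\circ$ and $\chi=\mathbf 1\{\Delta F\le1\}$. The normalization gives
$$2Ew\le\|v\|^2-\|v+w\|^2+2/n\le2\epsilon\Delta^2+2/n.$$
We also have $|w^\circ|(1-\chi)\le\epsilon\Delta^2F^2$. Since $a^2=\bar a^2+2w+2wv+w^2$, it follows that
$$a^2\le\bar a^2+2w^\circ\chi+7\epsilon\Delta^2F^2+2/n.$$
Set $G_0=\eta+(1-\eta)\bar a^2$ and $G=G_0+7\epsilon\Delta^2F^2+2/n$. Then
$$a^{2(1-\eta)}\le\eta+(1-\eta)a^2\le H_{w^\circ},\qquad\text{where } H_u=G\exp\{2(1-\eta)u\chi/G\}.$$

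The function $w^\circ$ lies in the convex hull of $0$ and the $\pm\epsilon\Delta\sqrt N\,e_j$, $j\ge2$. The map $u\mapsto\sum_i\ln H_u(Y_i)$ is affine. So $\prod_ia(Y_i)^{2(1-\eta)}$ is at most the maximum of $\prod_iH_u(Y_i)$ over these at most $2N$ functions $u$, which depend only on the class.

**The moment of one function.** For such a $u$ we have $|2u\chi/G|\le1$, so $H_u\le G+2(1-\eta)u\chi+4u^2/\eta$. On $[\eta,\infty)$, the function $t^{-\eta}$ is bounded by $2$ and is $2$-Lipschitz. When $\chi=1$ we have $|G_0-1|\le3\Delta F$. Hence $|G_0^{-\eta}\chi-1|\le6\Delta F$ everywhere. As $Eu=0$, this yields
$$|E[G_0^{-\eta}u\chi]|\le6\epsilon N\Delta^2.$$
Bounding the concave function $t^{1-\eta}$ by its tangent at $G_0$ now gives
$$EH_u^{1-\eta}\le EG_0^{1-\eta}+30\epsilon N\Delta^2+4/n.$$

The weighted arithmetic–geometric mean inequality gives
$$t^{1-\eta}\le(1-2\eta)t+2\eta\sqrt t=(1-\eta)t+\eta-\eta(\sqrt t-1)^2.$$
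Since $\bar a\ge0$,
$$|\sqrt{G_0}-1|=\frac{(1-\eta)|v|(\bar a+1)}{\sqrt{G_0}+1}\ge\frac{|v|}4.$$
Therefore $EG_0^{1-\eta}\le1+1/n-\eta\|v\|^2/16$. Finally, $30\epsilon N\Delta^2\le0.06\,\eta(\|v\|^2+1/n)$, so $EH_u^{1-\eta}\le1+6/n$.

Each product $\prod_iH_u(Y_i)^{1-\eta}$ thus has expectation at most $e^6$. Summing over $u$ and over the classes completes the proof. ∎

## C Proof of the lower bounds

*Proof of Theorem 3(a).* Let $\mathcal E$ be the event that $r_0$ is an optimal regression form for the partition $\mathbf V_0$. It depends only on the variables of $T_0$, and not on $(K,m)$. It is certain if $|U_0|\le1$.

In general, twice the loglikelihood advantage of $[LC]$ over $[LB]$ is $-n$ times the log-determinant of the residual correlation matrix. If the residual sample variance is $\Omega_0+O(n^{-1/2})$, this advantage is $O(1)$ when $\Omega_0$ is diagonal and of order $n$ otherwise. So $\mathcal E$ holds in that case for large $n$, and $P(\mathcal E)\to1$.

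*A noise variable declared redundant.* For $j\in W_0$, move $j$ to $U$ and keep $r_0$ and $R_0$. If $R_0=\emptyset$, take for $R$ one element of $S_0$. The penalty rises by $t=c_0\ln n+2\gamma\ln Q$.

Twice the loglikelihood rises by at least $X_j=-n\ln(1-\hat\varrho_j^2)$, where $\hat\varrho_j$ is the sample correlation of $y^j$ with one fixed regressor. Given the variables of $T_0$, the $\hat\varrho_j^2$ are independent with law $\mathrm{Beta}(\frac12,\frac{n-2}2)$. So $X_j$ has density
$$\frac{(1-e^{-x/n})^{-1/2}\,e^{-x(n-2)/(2n)}}{n\,\mathrm B(\frac12,\frac{n-2}2)}\ge cx^{-1/2}e^{-x/2}.$$
Hence $P(X_j>t)\ge c\,t^{-1/2}e^{-t/2}$, after decreasing $c$.

If $\mathcal E$ holds and some $X_j$ exceeds $t$, every model with partition $\mathbf V_0$ is strictly beaten. There are $Q-q\ge Q/(q+1)$ noise variables, which gives the first bound.

*A superfluous regressor.* Suppose $\emptyset\ne R_0\ne S_0$, and choose $j\in S_0\setminus R_0$. The residual cross-product matrix of $y^{U_0}$ on $y^{R_0}$ is $\Psi+\xi'\xi$, where $\Psi$ is the corresponding matrix for $R_0\cup\{j\}$. The matrix $\Psi$ is Wishart and independent of $\xi\sim\mathcal N(0,\Omega_0)$. With probability at least $c\rho_n'/\sqrt{\ln n}$, we have both
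$$\|\Psi-n\Omega_0\|\le C\sqrt n\qquad\text{and}\qquad 1\le\xi\Omega_0^{-1}\xi'-|U_0|\ln n\le2.$$
On this event $\mathcal E$ holds. Adding $j$ to $R$ raises twice the loglikelihood by $\xi\Omega_0^{-1}\xi'+o(1)$, which exceeds the added penalty $|U_0|\ln n$. This gives the second bound. ∎

*Proof of Theorem 3(b).* Take $h(x)=\Phi(x\mid0,1)(1+t\,\mathrm{sign}\,x)$, with $0<t<1$ and $t^2\le c/2$. This density has a jump, so it is not a finite mixture. Its Kullback–Leibler divergence from $\mathcal N(0,1)$ is at most $t^2$. The mutual information between the sample and the position of the relevant variable is therefore at most $nt^2$. By Fano's inequality, the error probability is at least $1-(nt^2+\ln2)/\ln Q\ge1/2-o(1)$. ∎
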